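# An FPTAS for the symmetric quadratic knapsack problem with running time nearly linear in $n/\epsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu (2012) showed that the symmetric quadratic knapsack problem (SQKP) with $n$ variables can be approximated within a ratio of $1+\epsilon$ in $O(n^4\log\log n+n^4/\epsilon^2)$ time. We give a deterministic approximation scheme for the general problem that uses $(n/\epsilon)\log^{O(1)}(nN/\epsilon)$ bit operations, where $N$ is the largest integer in the instance. The scheme is also strongly polynomial: for every $N$, it uses $O(n^2\log n+n^2/\epsilon)$ arithmetic operations. Its main ingredient is a way of compressing a dynamic program that loses almost no accuracy from one stage to the next. We further show that, under the Strong Exponential Time Hypothesis, the bound $n/\epsilon$ cannot be improved by a polynomial factor when $1/\epsilon=\lceil n^\gamma\rceil$ for any fixed $\gamma\ge3$, even if $N$ is polynomial in $n$.

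**Keywords:** Quadratic knapsack; FPTAS; Dynamic programming; Conditional lower bound; Machine scheduling

## 1. Introduction

This paper concerns the following Boolean program, known as the symmetric quadratic knapsack problem, or problem (SQKP):

$$\min\ Z(x)=\sum_{1\le i<j\le n}\alpha_i\beta_j\big[x_ix_j+(1-x_i)(1-x_j)\big]+\sum_{j=1}^n\big[\mu_jx_j+\nu_j(1-x_j)\big]+\Gamma \tag{1}$$

$$\text{s.t.}\quad \sum_{j=1}^n\alpha_jx_j\le A,\qquad x\in\{0,1\}^n. \tag{2}$$

All data are non-negative integers, and $N\ge2$ is an upper bound on them. We write $x^*$ for an optimal solution.

The problem models schedules in which a fixed sequence of jobs is split into two parts, one of which has limited length. Examples are the minimization of total weighted completion time around a non-availability interval, and of weighted earliness and tardiness about a common due date with no straddling job; see the survey by Kellerer and Strusevich (2012). Another example is the capacitated two-machine problem (GCSWCP) of Xu (2012).

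Problem (SQKP) is NP-hard. A fully polynomial time approximation scheme (FPTAS) finds, for any $0<\epsilon\le1$, a feasible $x$ with $Z(x)\le(1+\epsilon)Z(x^*)$, in time polynomial in the input length and $1/\epsilon$. It is strongly polynomial if, in addition, its number of arithmetic operations is polynomial in $n$ and $1/\epsilon$ alone.

Kellerer and Strusevich (2010) obtained an $O(n^4/\epsilon^2)$ scheme under the assumption that $Z(x^*)$ is known within a constant factor. Xu (2012) removed the assumption, with a running time of $O(n^4\log\log n+n^4/\epsilon^2)$. We know of no better published bound for the general problem. Faster schemes exist for related problems. Kacem and Mahjoub (2009) need $O(n^2/\epsilon^2)$ time for a single non-availability interval, and Kellerer and Strusevich (2013) need $O(n^2/\epsilon)$ time for positive convex half-products.

Schemes of this kind trim the states of a dynamic program, in the manner of Ibarra and Kim (1975). The errors of the $n$ stages add up, so each stage must work with accuracy $\epsilon/n$. Kellerer et al. (2003) avoided this accumulation for the subset sum problem and reached $O(n/\epsilon)$ time. For the linear knapsack problem, Chen et al. (2025) report the $\tilde O(n^{3/2}/\epsilon)$ bound of Chan (2018) as the best of its form. For restricted shortest paths, Ashvinkumar (2026) obtains near-linear time when the constraint may also be violated by a factor of $1+\epsilon$.

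In this paper, we give a deterministic FPTAS for problem (SQKP) that uses $(n/\epsilon)\log^{O(1)}(nN/\epsilon)$ bit operations and $O(n^2\log n+n^2/\epsilon)$ arithmetic operations (Theorem 1). It needs no convexity assumption and satisfies (2) exactly. The first bound is our main result; only the second is independent of $N$. Assuming the Strong Exponential Time Hypothesis (SETH), we also rule out a running time of $O((n/\epsilon)^{1-\delta})$ for every $\delta>0$, when $1/\epsilon=\lceil n^\gamma\rceil$ with $\gamma\ge3$ (Theorem 2).

We bound the value function from above by a minimum of simple curves, a representation familiar from max-plus methods in optimal control (Fleming and McEneaney, 2000). Each curve has a potential, which involves the function of Takagi (1903). We show that among polylogarithmically many curves serving the same short interval, two can be replaced by one without increasing the potential. This allows every stage to work with an accuracy close to $\epsilon$.

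Section 2 bounds the partial solutions that need to be considered, and Section 3 shows how to merge curves. The FPTAS is given in Section 4 and the lower bound in Section 5. Section 6 concludes the paper.

## 2. Bounds on partial solutions

Adding a non-negative constant to the objective preserves an approximation ratio, so we assume $\Gamma=0$. We also assume that $\epsilon$ is a power of two. Throughout, powers of two may have negative exponents. Define

$$P_j=\sum_{i\le j}\alpha_i,\qquad B_j=\sum_{i>j}\beta_i,\qquad S_j(x)=\sum_{i\le j}\alpha_ix_i,\qquad c_j=\mu_j-\nu_j-\beta_jP_{j-1}-\alpha_jB_j .$$

Expanding (1) gives the half-product form of the objective (cf. Badics and Boros, 1998; Kellerer and Strusevich, 2012):

$$Z(x)=Z(\mathbf 0)+\sum_{j=1}^n x_j\big(2\beta_jS_{j-1}(x)+c_j\big). \tag{3}$$

By a *bounded procedure* we mean an algorithm that takes $\epsilon$ and a number $U>0$ and, whenever $Z(x^*)\le U$, returns a feasible $x$ with $Z(x)\le Z(x^*)+\epsilon U$. Its time bound must hold even when $Z(x^*)>U$. The search for a suitable $U$ is left to the proof of Theorem 1.

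Let

$$s_j^*=S_j(x^*),\qquad v_j^*=Z(\mathbf 0)+\sum_{k>j}x_k^*(2\beta_ks^*_{k-1}+c_k),\qquad D_j=\sum_{k\le j}(\beta_kP_{k-1}+\nu_k).$$

The terms of (3) can be much larger than $U$. Nevertheless, $v_j^*$ is confined to two short intervals.

**Lemma 1.** *If $Z(x^*)\le U$, then for $0\le j\le n$ we have $B_j\min\{s_j^*,P_j-s_j^*\}\le U$ and*

$$v_j^*\in J_j:=[D_j,\ D_j+2U]\ \cup\ [D_j+B_jP_j-U,\ D_j+B_jP_j+U].$$

**Proof.** Let $Y$ be the sum, at $x^*$, of the terms of (1) whose largest index exceeds $j$. Then $0\le Y\le U$. Each $k>j$ contributes at least $\beta_ks_j^*$ if $x_k^*=1$, and at least $\beta_k(P_j-s_j^*)$ otherwise. This proves the first claim, so $B_js_j^*$ lies in $[0,U]\cup[B_jP_j-U,B_jP_j]$. Expanding $Y$ as in (3) gives $v_j^*=D_j+Y+B_js_j^*$, and the second claim follows. □

With Lemma 1, ordinary trimming already gives a procedure whose operation count does not depend on $N$.

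**Lemma 2.** *There is a bounded procedure that uses $O(n^2/\epsilon)$ arithmetic operations.*

**Proof.** Call $S_j(x)$ the weight of a prefix $(x_1,\dots,x_j)$, and $Z(x_1,\dots,x_j,0,\dots,0)$ its value. Suppose that $Z(x^*)\le U$. The prefix of $x^*$ has value $f_j=Z(x^*)+Z(\mathbf 0)-v_j^*$, which by Lemma 1 lies in one of two known intervals of length $3U$. Extend both intervals upwards by $U$, and place levels in them at spacing $\Delta=\epsilon U/n$, endpoints included. There are $O(n/\epsilon)$ levels.

At stage $j$, extend every retained prefix in both ways. Assign each extension to the lowest level that is at least its value, dropping it if there is none. For each level, retain one prefix of least weight, stored by a pointer to its predecessor.

We claim that some retained prefix has weight at most $s_j^*$ and value at most $f_j+j\Delta$. By (3) and $\beta_j\ge0$, extending such a prefix of stage $j-1$ by $x_j^*$ gives weight at most $s_j^*$ and value at most $f_j+(j-1)\Delta$. Its level is therefore at most $f_j+j\Delta$, and the prefix retained at that level satisfies the claim. At stage $n$ we return the best feasible retained solution. □

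## 3. Merging curves

Let $L=\lceil\log_2(nN/\epsilon)\rceil$ and $m=C_0L$, where $C_0$ is a sufficiently large absolute integer constant. In estimates expressed through $m$ and the parameters below, the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$. Let $U$ be a power of two with $1/4\le U\le4n^2N^2$, and let $\omega$ be the largest power of two not exceeding $m^{-2}$. Put

$$M=128U,\qquad \eta=2^{1-m}M,\qquad \kappa=\omega^2,\qquad h=\omega^5,\qquad K=(4m+5)(4m+6).$$

A *curve* is a function on the real line of the form

$$w(u)=v+\sigma(u-z)+a\cosh(u-z),$$

with *slope* $\sigma$, *amplitude* $a>0$ and *center* $z$. Each curve also carries a *label* $b$, which is a power of two with $b\ge\eta/\kappa$. We write $w'\ge w$ if this inequality holds on the whole line. We shall use

$$|t|\le\cosh t\qquad\text{and}\qquad\cosh(u-z)\le e^{|z-z'|}\cosh(u-z'). \tag{4}$$

Define $\psi(t)=\frac{11}{10}+\frac34t^2$ and the truncated Takagi function

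$$T(t)=\sum_{k=0}^m\operatorname{dist}(t,\,2^k\eta\mathbb Z),$$

which is non-negative and $(m+1)$-Lipschitz. The *potential* of $w$ at a point $p$ is

$$\Psi_p(w)=v+\sigma(p-z)+a\,\psi(p-z)+\omega\big[T(\sigma)+T(a)+\max\{a-b,0\}\big]. \tag{5}$$

We call the last summand the *surcharge*. For a fixed label, it is $O(1/m)$-Lipschitz in $\sigma$ and $a$. Since $\cosh t\le1+\frac34t^2$ for $|t|\le2$,

$$\Psi_p(w)\ge w(p)+a/10\qquad\text{whenever }|p-z|\le2. \tag{6}$$

A *cell* is an interval $Q=[q,q+h)$ with $q\in h\mathbb Z$. A curve is *regular* for $Q$ if

$$|z-q|\le1,\qquad a\le2b,\qquad\sigma\in\kappa b\mathbb Z,\qquad v,a\in\eta\mathbb Z,\qquad z\in(\eta/M)\mathbb Z .$$

Our first lemma restores regularity at negligible cost.

**Lemma 3.** *Let $w$ be a curve with $|z-q|\le1+h$, $\sigma\in\kappa b\mathbb Z$ and $|\sigma|,a=O(M)$. One can construct a curve $w'\ge w$, regular for $Q$, such that $\Psi_p(w')\le\Psi_p(w)+O(\eta)$ for all $p\in Q$.*

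**Proof.** We use three operations, each of which can only raise the curve.

*Rounding.* Move $z$ towards $q$ to a multiple of $\eta/M$, adjusting $v$ so that the affine part is unchanged. Multiply $a$ by $e^{\eta/M}$, and round $v$ and $a$ up to multiples of $\eta$. By (4) the new curve lies above the old one. The potential grows by $O(\eta)$.

*Relabeling.* Choose a power of two $b'$ between $\max\{2a,\eta/\kappa\}$ and four times that number. Move $\sigma$ by at most $\kappa b'$ to a multiple of $\kappa b'$, add $\kappa b'$ to $a$, and take $b'$ as the label. By (4) the new curve lies above the old one. Its amplitude is at most $b'$, so the potential changes by at most

$$O(\kappa a+\eta)-\omega\max\{a-b,0\}. \tag{7}$$

*Recentering.* Suppose that $t=|z-q|\in(1,1+h]$. Let $\tilde w$ have center $q$, amplitude $ae^t$, and the same value and derivative at $q$ as $w$. By (4), $\tilde w-w$ is convex, and hence non-negative. On $Q$ it is $O(ah^2)$. The slope and amplitude change by $O(a)$, so the surcharge changes by $O(a/m)$. Without the surcharge, the potentials of $w$ and $\tilde w$ at $p\in Q$ are

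$$w(p)+a\big(1.85-\cosh1+O(h)\big)\qquad\text{and}\qquad w(p)+a\big(e/10+O(h)\big).$$

As $1.85-\cosh1-e/10>0.035$, the potential falls by at least $0.03a$.

Now round $w$, and stop if the result is regular. If $|z-q|>1$, recenter and then relabel; the decrease of $0.03a$ pays for the term $O(\kappa a)$ in (7). Otherwise $a>2b$, and we relabel; then (7) is at most $O(\eta)$ because $\kappa=\omega^2$. In both cases a final rounding gives a regular curve, since it adds only $O(\eta)\le b'$ to the amplitude. □

The next lemma is the property of $T$ that we need. Among many points, some interpolation lowers $T$ by an amount comparable to the distance to two of the points.

**Lemma 4.** *Let $t_1<\dots<t_K$ be multiples of $\eta$ in $[-M,M]$. There are $i<j$, $\theta\in(0,1)$ and $d>0$ such that $y=(1-\theta)t_i+\theta t_j$ has the following properties.*

*(a) At least two of the points, one of which is $t_i$ or $t_j$, lie within distance $d$ of $y$.*

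*(b) $T(y)\le(1-\theta)T(t_i)+\theta T(t_j)-d/(2K)$.*

*(c) If all the points are multiples of a given power of two, then so is $y$.*

**Proof.** Let $f$ be the piecewise linear interpolant of $T$ at the points. Suppose first that the slope of $f$ rises by more than $1/K$ at some $t_k$. Take $y=t_k$, $i=k-1$ and $j=k+1$. Let $d_0,d_1$ be the two adjacent gaps, and let $d$ be the smaller one. The chord exceeds $T(y)$ by at least $d_0d_1/(K(d_0+d_1))\ge d/(2K)$, so (a)–(c) hold.

Otherwise the rises in slope total at most $1$. All slopes lie in $[-m-1,m+1]$, so the falls total at most $2m+3$. Split the points into $4m+6$ consecutive blocks of $4m+5$ points. In some block the falls total at most $1/2$.

The span of this block is a union of at most $2(m+1)$ dyadic intervals $[l2^k\eta,(l+1)2^k\eta]$ with $0\le k\le m$. One of them, say $[y_0,y_1]$, contains three of the points. Let $t$ be the middle one, and put $d_0=t-y_0$, $d_1=y_1-t$ and $\pi=d_0d_1/(d_0+d_1)$.

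The summands of $T$ with period greater than $y_1-y_0$ are affine on $[y_0,y_1]$. The others vanish at both endpoints, and the one with period $y_1-y_0$ equals $\min\{d_0,d_1\}\ge\pi$ at $t$. Together with the choice of the block, this gives

$$T(t)\ge\frac{d_1T(y_0)+d_0T(y_1)}{d_0+d_1}+\pi,\qquad f(t)\le\frac{d_1f(y_0)+d_0f(y_1)}{d_0+d_1}+\frac\pi2 .$$

Since $f(t)=T(t)$, we obtain

$$\frac{f(y_0)-T(y_0)}{d_0}+\frac{f(y_1)-T(y_1)}{d_1}\ge\frac12 .$$

Thus one endpoint $y$, at distance $d$ from $t$, has $f(y)-T(y)\ge d/4$. Let $t_i,t_j$ be the consecutive points surrounding $y$. Then (b) holds. At least two points lie between $y$ and $t$ inclusive, and one of them is $t_i$ or $t_j$, which gives (a). Finally, a dyadic interval containing three multiples of a power of two has such multiples as its endpoints, which gives (c). □

Property (a) implies that, for every point $t_k$ within distance $d$ of $y$,

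$$\theta(1-\theta)(t_j-t_i)\le d\qquad\text{and}\qquad(1-\theta)|t_i-t_k|+\theta|t_j-t_k|\le3d. \tag{8}$$

Consider the curves that are regular for $Q$ and have $|\sigma|,a\le M$. Divide them into *classes*, so that curves in one class have the same label, centers differing by at most $h$, and amplitudes differing by a factor of at most $1+h$. For each label, $O(m/h^2)$ classes suffice.

**Lemma 5.** *Given $K^2$ curves $w_1,w_2,\dots$ of one class, one can construct a curve $w\ge\min_iw_i$ and find two of the given curves, $w_k$ and $w_l$, such that*

$$\Psi_p(w)\le\min\{\Psi_p(w_k),\Psi_p(w_l)\}\qquad\text{for all }p\in Q.$$

*The curve $w$ satisfies the hypotheses of Lemma 3.*

**Proof.** Let $b$ be the common label, which $w$ will inherit, and let $\bar a$ be the least amplitude. If the potential of one curve is at most that of another throughout $Q$, take the former as $w$. Otherwise any two potentials agree somewhere in $Q$. The derivative of (5) in $p$ is $\sigma+\frac32a(p-z)$. Hence, for all $i,j$ and all $p\in Q$,

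$$|\Psi_p(w_i)-\Psi_p(w_j)|=O(h)\big(|\sigma_i-\sigma_j|+|a_i-a_j|+\bar a|z_i-z_j|\big). \tag{9}$$

*Case 1: two curves have the same slope $\sigma$ and satisfy $|a_k-a_l|\le\omega\bar a|z_k-z_l|$.*

Their centers are distinct, since otherwise their potentials would differ by a constant. Translate the axis so that the centers are $-\delta$ and $\delta$, where $0<\delta\le h$; then $|p|\le2$ on $Q$. Raise the smaller amplitude to the larger one, $a$. This changes the potential by $O(\omega a\delta)$, and the two curves become

$$w_-(u)=C_-+\sigma u+a\cosh(u+\delta),\qquad w_+(u)=C_++\sigma u+a\cosh(u-\delta).$$

Let $\bar C=(C_-+C_+)/2$, and define $g$ by $C_+-C_-=2ag\sinh\delta$. Then

$$\min\{w_-(u),w_+(u)\}=\bar C+\sigma u+a\cosh\delta\cosh u-a\sinh\delta\,|\sinh u-g| .$$

The function $\sqrt{1+t^2}$ is 1-Lipschitz, so $\cosh u\le\sqrt{1+g^2}+|\sinh u-g|$. The minimum is therefore at most

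$$w(u):=\bar C+a\sinh\delta\sqrt{1+g^2}+\sigma u+ae^{-\delta}\cosh u .$$

By (9), the difference $\Psi_p(w_-)-\Psi_p(w_+)=C_--C_++3a\delta p$ is $O(\omega a\delta)$. Hence $g=\frac32p+O(\omega)$ for all $p\in Q$. It follows that $\Psi_p(w)$ exceeds each of $\Psi_p(w_k)$ and $\Psi_p(w_l)$ by at most

$$a\delta\Big(\sqrt{1+\tfrac94p^2}-\psi(p)+O(1/m)\Big).$$

This is negative, because $\psi(p)^2-1-\frac94p^2=(\frac34p^2-\frac25)^2+\frac1{20}$ and $\psi(p)\le4.1$.

For the other cases we *mix* two curves $w_i,w_j$ with weights $1-\theta$ and $\theta$. Put

$$\hat a=(1-\theta)a_i+\theta a_j,\qquad\hat z=\frac{(1-\theta)a_iz_i+\theta a_jz_j}{\hat a},\qquad\xi=\frac{\theta(1-\theta)a_ia_j(z_i-z_j)^2}{\hat a}.$$

Let $w$ be the weighted average of the two affine parts plus $(\hat a+\xi)\cosh(u-\hat z)$. Note that $\hat z$ and $\xi/\hat a$ are the mean and variance of the two centers under the weights $(1-\theta)a_i/\hat a$ and $\theta a_j/\hat a$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $w\ge(1-\theta)w_i+\theta w_j\ge\min\{w_i,w_j\}$. By the convexity of $\psi$, if surcharges are omitted on both sides, then $\Psi_p(w)$ exceeds

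$$\bar\Psi_p:=(1-\theta)\Psi_p(w_i)+\theta\Psi_p(w_j)$$

by at most $O(\xi)$.

*Case 2: there are $K$ distinct slopes.*

Choose one curve for each of these slopes, apply Lemma 4 to the slopes, and mix $w_i$ and $w_j$. The new slope $y$ lies in $\kappa b\mathbb Z$ by (c). By (a) we have $\kappa b\le2d$, so $\bar a\le2b\le4d/\kappa$. All amplitudes involved differ by $O(h\bar a)$, and $\xi=O(h\bar a)$. Thus (b) gives

$$\Psi_p(w)\le\bar\Psi_p-\frac{\omega d}{2K}+O(hd/\kappa).$$

For either curve $w_k$ supplied by (a), (8) and (9) give $\bar\Psi_p\le\Psi_p(w_k)+O(hd/\kappa)$. The claim follows, since $\omega/(2K)=\Omega(\omega^2)$ and $h/\kappa=\omega^3$.

*Case 3: neither of the above holds.*

Some $K$ curves then share a slope, and any two of them satisfy $\bar a|z_i-z_j|<|a_i-a_j|/\omega$. In particular their amplitudes are distinct. Apply Lemma 4 to these amplitudes, and mix $w_i$ and $w_j$. The new amplitude is $y+\xi$, and $\xi=O(hd/\omega)$ by (8). By (b) and the convexity of $\max\{a-b,0\}$ in $a$,

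$$\Psi_p(w)\le\bar\Psi_p-\frac{\omega d}{2K}+O(hd/\omega).$$

For either curve $w_k$ supplied by (a), (8) and (9) give $\bar\Psi_p\le\Psi_p(w_k)+O(hd/\omega)$. The claim follows, since $h/\omega=\omega^4$. □

When the parameters have $O(m)$ bits, the constructions of Lemmas 3–5 take $m^{O(1)}$ bit operations. The case distinctions involve only rational numbers and rational quadratic polynomials in $p$. Irrational parameters of a new curve need only be computed to $O(m)$ bits. By (4), the error is absorbed by raising $v$ and $a$ by a further $O(\eta)$ in the next rounding.

## 4. The improved FPTAS

For $0\le j\le n$, a suffix $y=(y_{j+1},\dots,y_n)\in\{0,1\}^{n-j}$ and a real number $S$, define

$$C_y(S)=Z(\mathbf 0)+\sum_{k>j}y_k\Big(2\beta_k\Big(S+\sum_{j<i<k}\alpha_iy_i\Big)+c_k\Big)+3U\cdot\mathbb 1\Big[S+\sum_{k>j}\alpha_ky_k\ge A+1\Big].$$

The value function $V_j(S)=\min_yC_y(S)$ satisfies

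$$V_j(S)=\min\big\{V_{j+1}(S),\ V_{j+1}(S+\alpha_{j+1})+2\beta_{j+1}S+c_{j+1}\big\}. \tag{10}$$

For $t\ge0$ we have

$$0\le C_y(S+t)-C_y(S)\le2B_jt+3U, \tag{11}$$

and the term $3U$ can be dropped if $S$ is an integer and $t<1$.

For $j=0$, (3) shows that $C_x(0)$ equals $Z(x)$ if $x$ is feasible, and $Z(x)+3U$ otherwise. So if $Z(x^*)\le U$, then $x^*$ minimizes $C_x(0)$, and consequently $V_j(s_j^*)=v_j^*$ for every $j$.

Let $H$ be the largest power of two not exceeding $\epsilon U/m^3$. For $1\le j\le n$, put $\rho_j=\min\{U/B_{j-1},P_n+1\}$, where $U/0=\infty$, and

$$I_j=\big([0,\rho_j]\cup[P_{j-1}-\rho_j,P_{j-1}]\big)+\{0,\alpha_j\}.$$

If $Z(x^*)\le U$, then $s_j^*\in I_j$ by Lemma 1.

Let $r_j$ be the largest power of two not exceeding $\rho_jH/U$. Then $r_1\le\dots\le r_n$ and $B_{j-1}r_j\le H$. Let $\tau=\min\{1/2,r_1\}$, and let $r_0$ be the largest power of two not exceeding $\tau/m$. The *scales* of stage $j$ are the powers of two in $[r_0,r_j]$. There are $O(m)$ scales in all.

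A *site* is a pair $(r,Q)$ of a scale and a cell. It *contains* $S$ if $S/r\in Q$. A curve $w$ stored at this site represents the function $S\mapsto w(S/r)$.

**Algorithm 1.** For $j=n,n-1,\dots,0$, perform the following steps. Whenever a curve with $|\sigma|>M$ or $a>M$ results from Lemma 3, delete it.

*Step 1 (candidates).* If $j<n$, take each curve stored at a site $(r,Q)$ at the end of stage $j+1$, and each $y\in\{0,1\}$. Form the curve with the same slope and label and with

$$z'=z-y\alpha_{j+1}/r,\qquad v'=v+y(c_{j+1}+2\beta_{j+1}rz'),\qquad a'=a+2y\beta_{j+1}r .$$

Store a copy at each of the one or two sites of scale $r$ whose cells meet $Q-y\alpha_{j+1}/r$, and apply Lemma 3 to it. These curves are the *candidates* of stage $j$. If $j=0$, stop.

*Step 2 (thresholds).* If $j=n$, there is a single *level* $\ell=Z(\mathbf 0)$, with *threshold* $s_\ell=A$. If $j<n$, the levels are the multiples of $H$ in $J_j+[0,2U]$. The threshold $s_\ell$ is then the largest integer $s$ such that some candidate $w$, at a site $(r,Q)$ containing $s$, has $\Psi_{s/r}(w)\le\ell$. Levels with no such $s$ are ignored.

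*Step 3 (active sites).* Call a site $(r,Q)$ with $r\le r_j$ *active* if it contains a point within distance $2mr$ of some $s_\ell+\tau$, or if $r=r_j$ and it contains a point of $I_j$. Drop the candidates at all other sites. For each active site, with $Q=[q,q+h)$, find the least level $\ell$ such that $r(q+m)\le s_\ell+\tau$. If there is one, store at the site the *fresh* curve

$$w(u)=\ell+2H+H\cosh(u-q)$$

with label $H$. This curve is regular.

*Step 4 (merging).* While a site has $K^2$ curves of one class, replace two of them by one using Lemma 5, and apply Lemma 3 to the new curve.

We first show that the stored curves are upper bounds from which solutions can be recovered.

**Lemma 6.** *Algorithm 1 uses $(n/\epsilon)m^{O(1)}$ bit operations. Every curve $w$ of stage $j$ and scale $r$ satisfies $w(S/r)\ge V_j(S)$ for all real $S$. Given a candidate $w$ of stage $0$ with $w(0)\le2U$, one can find within the same time bound an $x$ with $C_x(0)\le w(0)+n\eta$.*

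**Proof.** *Running time.* Each stage has $O(U/H)$ levels and $O(m^2U/(hH))$ active sites. Labels are $O(M)$, so there are $O(m)$ of them, and Step 4 leaves $m^{O(1)}$ curves at each site. A site receives candidates from at most three sites, so it undergoes $m^{O(1)}$ merges. All stored parameters have $O(m)$ bits.

To carry out Step 2, compute for each occupied site the least potential of a candidate at an integer that the site contains. Potentials are convex quadratics in $p$, so this takes $m^{O(1)}$ time per site. For each scale and level, suffix minima and binary search locate the rightmost site whose least potential is at most $\ell$. Solving quadratic inequalities at these sites gives $s_\ell$. Step 3 is handled similarly, using prefix maxima of the thresholds. A stage thus takes $m^{O(1)}/\epsilon$ bit operations.

*Upper bounds.* We use induction over the execution. Step 1 preserves the property by (10) and the inequality $2\beta_{j+1}r(u-z')\le2\beta_{j+1}r\cosh(u-z')$. Lemmas 3 and 5 also preserve it.

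Now consider a fresh curve of level $\ell$. By (6), or directly if $j=n$, some suffix $y$ has $C_y(s_\ell)\le\ell$. For $S\le s_\ell+\tau$, (11) gives $C_y(S)\le\ell+2H$. For $S>s_\ell+\tau$, put $t=S/r-q$, so that $t>m$. Then (11) gives

$$C_y(S)\le\ell+2H+3U+2Ht\le\ell+2H+H\cosh t,$$

because $U/H\le2m^3/\epsilon$. So $C_y$ lies below the fresh curve everywhere. In the same way, a suffix with $C_y(s_\ell)\le\ell+\zeta$ exceeds the fresh curve by at most $\zeta$.

*Recovery.* We keep a record of all stages. Given an integer $S$ and a candidate $w$ of stage $j$, we construct a suffix $y$ with $C_y(S)\le w(S/r)+(n-j)\eta$.

The candidate arose from a choice of $y_{j+1}$ and a curve $w'$ of stage $j+1$. The curve $w'$ lies above the minimum of the candidates and the fresh curve at its site. Among these, find one that is least, up to an error of $\eta$, at $S'=S+y_{j+1}\alpha_{j+1}$. If it is a candidate, continue with it and $S'$. If it is fresh, of level $\ell$, continue with $s_\ell$ and the candidate that determined $s_\ell$; this is justified by the preceding paragraph. At stage $n$ the suffix is empty.

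The points and values followed are $2^{O(m)}$ in absolute value. A curve whose center is further than a suitable $O(m)$ from $S'/r$ is therefore too large to be chosen, and need not be evaluated. Each stage of the recovery takes $m^{O(1)}$ bit operations. □

It remains to show that one of the upper bounds is accurate.

**Lemma 7.** *If $Z(x^*)\le U$, then some candidate $w$ of stage $0$, at a site containing $0$, has $\Psi_0(w)\le Z(x^*)+\epsilon U/2$.*

**Proof.** We follow one curve $w$ through the execution. During stage $j$ it is stored at a site $(r,Q)$ containing $s_j^*$. Put $p=s_j^*/r$, and call $\Psi_p(w)-v_j^*$ its *excess*. By (6) and Lemma 6 the excess is non-negative. We bound its growth under the inductive assumption that it is at most $U$.

First, $w$ is never deleted for being too large. By (6), $a\le10U$. By Lemma 6 and (11), $w(p\pm1)\ge v_j^*-3U-2H$. On the other hand,

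$$w(p\pm1)\le w(p)\pm\sigma+a\cosh3\le v_j^*+U\pm\sigma+101U .$$

Hence $|\sigma|\le107U<M$.

In Step 1 we follow the candidate with $y=x^*_{j+1}$ whose site contains $s_j^*$. We have $v_j^*=v_{j+1}^*+y(2\beta_{j+1}s_j^*+c_{j+1})$ and $|rz'-s_j^*|\le2r$. So the excess grows by $O(\beta_{j+1}r+\eta)$. If $\beta_{j+1}>0$, then $r\le r_{j+1}\le H/B_j$. The $\beta_j$ are integers, so

$$\sum_{j:\,\beta_{j+1}>0}\frac{\beta_{j+1}}{B_j}\le\sum_{k=1}^{B_0}\frac1k=O(m).$$

Thus Step 1 contributes $O(mH+n\eta)$ over all stages.

In Step 4, if $w$ is one of the two replaced curves, we follow their replacement. By Lemmas 3 and 5, this contributes $nm^{O(1)}\eta$ over all stages.

In Step 3 we keep $w$ if its site is active. Otherwise let $\ell$ be $\Psi_p(w)$ rounded up to a multiple of $H$. By Lemma 1, $\ell$ is a level, and by Step 2, $s_\ell\ge s_j^*$. Put $d=s_\ell+\tau-s_j^*$, so that $d\ge mr_0$. Let $r'$ be the largest scale of stage $j$ with $mr'\le d$, and consider the site of scale $r'$ containing $s_j^*$. It is active, because either $r'=r_j$ or $d<2mr'$. It receives a fresh curve of level at most $\ell$, whose potential on the cell is at most $\ell+4H$.

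We switch to this fresh curve, and the excess grows by at most $5H$. The same argument with $\ell=Z(\mathbf 0)=v_n^*$ supplies the initial curve at stage $n$.

We now count the switches. A switch with $r>r_j$ requires $r_j<r_{j+1}$, which happens $O(m)$ times. In any other switch the old site is inactive although $r\le r_j$. Then $r<r_j$ and $d>2mr$, so $r'\ge2r$. Hence there are $O(m)$ switches of the second kind in any run without one of the first kind, and $O(m^2)$ switches in all.

The excess therefore never exceeds $O(m^2H)+nm^{O(1)}\eta$. This is at most $\epsilon U/2$ when $C_0$ is large, which also justifies the inductive assumption. Since $s_0^*=0$ and $v_0^*=Z(x^*)$, the lemma follows. □

We can now establish the main result. Arithmetic operations include comparisons and taking integer parts of numbers of size $O(n/\epsilon)$.

**Theorem 1.** *Problem (SQKP) has a deterministic FPTAS that uses $(n/\epsilon)\log^{O(1)}(nN/\epsilon)$ bit operations and $O(n^2\log n+n^2/\epsilon)$ arithmetic operations. In particular, it is strongly polynomial.*

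**Proof.** Run Algorithm 1, and take a candidate of stage $0$ of least $\Psi_0$ among those at sites containing $0$. If this value is at most $2U$, recover $x$ by Lemma 6. When $Z(x^*)\le U$, Lemma 7 and (6) give $C_x(0)\le Z(x^*)+\epsilon U<3U$. Then $x$ is feasible and $Z(x)=C_x(0)$. We thus have a second bounded procedure.

To choose $U$ we use approximate tests, as in Hassin (1992). A *test* of $U$ runs a bounded procedure with accuracy $1$, and succeeds if it returns a feasible $x$ with $Z(x)\le2U$. Success implies $Z(x^*)\le2U$, and failure implies $Z(x^*)>U$. If the test of $1/4$ succeeds, it has found a solution of value $0$, and we stop.

Otherwise, start from a positive lower bound on $Z(x^*)$ and double it until a test succeeds, say at $U$. Then $U/2\le Z(x^*)\le2U$. A final call with bound $2U$ and accuracy $\epsilon/4$ returns a $(1+\epsilon)$-approximate solution.

With Algorithm 1 we start the doubling from $1/4$. Since $Z(x^*)\le n^2N^2$, there are $O(L)$ tests, and all bounds used lie in the range assumed in Section 3. This gives a scheme that uses $O((n/\epsilon)L^{C_1})$ bit operations, for an absolute constant $C_1\ge1$.

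With the procedure of Lemma 2 we need a better starting point. Let $\Lambda$ consist of $0$ and all coefficients $\alpha_i\beta_j$ ($i<j$), $\mu_j$ and $\nu_j$. By Lemma 1 of Xu (2012), some $\lambda^*\in\Lambda$ satisfies $\lambda^*\le Z(x^*)\le n^2\lambda^*$. Sort $\Lambda$. By binary search, find consecutive distinct values $\lambda_1<\lambda_2$ such that the test of $n^2\lambda_2$ succeeds, while $\lambda_1=0$ or the test of $n^2\lambda_1$ fails. Then $\lambda^*>\lambda_1$, so $\lambda_2\le Z(x^*)\le2n^2\lambda_2$. Start the doubling from $\lambda_2$. There are $O(\log n)$ tests in all, and this scheme uses $O(n^2\log n+n^2/\epsilon)$ arithmetic operations on numbers of $O(L)$ bits.

Use the first scheme if $L^{C_1}\le n$, and the second otherwise. The condition can be checked in $O(n)$ arithmetic operations. In either case both stated bounds hold. □

Xu (2012) formulates problem (GCSWCP) as problem (SQKP) with one variable per job, and with coefficients polynomially bounded in $n$ and the scheduling data. Theorem 1 therefore applies to it. It also applies to its special case of total weighted completion time on one machine with a non-availability interval and non-resumable jobs.

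## 5. A lower bound on the running time

We use the direct-OR theorem for the subset sum problem, due to Abboud et al. (2022). It states that, under SETH, the following holds for all $\gamma,\delta>0$. No algorithm decides in $O(p^{1+\gamma-\delta})$ time whether at least one of $p$ given subset sum instances is solvable, where each instance has a target $O(p^\gamma)$ and $O(\log p)$ numbers. The hidden constants may depend on $\gamma$ and $\delta$.

Abboud et al. applied this theorem to bicriteria paths. In our reduction, the quadratic terms penalize any selection that draws on two different instances.

**Theorem 2.** *Assume SETH, and fix $\gamma\ge3$ and $\delta>0$. No deterministic algorithm finds a $(1+\epsilon)$-approximate solution of problem (SQKP) in $O((n/\epsilon)^{1-\delta})$ time for all instances with $N\le n^{4\gamma}$ and $1/\epsilon=\lceil n^\gamma\rceil$.*

**Proof.** We may assume that $\delta<1$ and that $p$ is large. Take $p$ subset sum instances as above. After removing numbers that exceed their targets and padding with zeros, each has exactly $k=O(\log p)$ numbers, with $k\ge1$. Let $R$ be an integer bounding all numbers and targets, with $p^\gamma\le R=O(p^\gamma)$. Put $G=(k+1)R$ and $D=3kG$. Then $G^2\ge2pD$ and $D\ge p^3$.

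For an instance with numbers $t_1,\dots,t_k$ and target $t$, create a group of $2k+1$ items. Their sizes are $G+t_1,\dots,G+t_k$, then $k$ copies of $G$, and finally $2kG-t$. Every size is at least $G$, and the total size of the group is less than $2D$.

A subset of the group of size $D$ must contain the last item. Since $kR<G$, it must also contain exactly $k$ others, whose numbers $t_i$ sum to $t$. Conversely, any solution of the instance can be padded with copies of $G$. So the group has a subset of size $D$ if and only if the instance is solvable.

List the items group by group. For item $j$ of group $g$, let $\alpha_j$ be its size, $\beta_j=g\alpha_j$ and $\mu_j=0$. Put $\Gamma=0$ and $A=\sum_j\alpha_j-D$. Write $y_j=1-x_j$, and let $Y_g$ be the sum of $\alpha_jy_j$ over the first $g$ groups. Constraint (2) becomes $Y_p\ge D$. Consider

$$F(y)=\sum_{g<p}Y_g(D-Y_g)+p(Y_p-D)^2+G^2Y_p .$$

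In the multilinear expansion of $F$, the coefficient of $y_iy_j$ for $i<j$ is $2\alpha_i\beta_j$. For $j$ in group $g$, the coefficient of $y_j$ is

$$f_j=\alpha_j\big(g\alpha_j-(p+g)D+G^2\big)\ge0.$$

Set $\nu_j=f_j+\beta_jP_{j-1}+\alpha_jB_j$. Identity (3), with the roles of $x$ and $y$ exchanged, gives

$$Z(x)=Z(\mathbf 1)-pD^2+F(y),\qquad\text{where }Z(\mathbf 1)\le4p^3D^2 .$$

Feasible solutions are of three kinds.

- If $Y_p=D$ and the items with $y_j=1$ lie in one group, then $F=G^2D$.
- If $Y_p=D$ and they lie in several groups, then some $g$ has $G\le Y_g\le D-G$. Hence $F\ge G^2D+G^2$.
- If $Y_p>D$, then $Y_g(D-Y_g)\ge-Y_p(Y_p-D)$ for every $g$. Hence $F-G^2D\ge(Y_p-D)(G^2-pD)\ge G^2/2$.

Let $Z_1=Z(\mathbf 1)-pD^2+G^2D$, which is $O(D^3)$. The optimum equals $Z_1$ if some instance is solvable, and is at least $Z_1+G^2/2$ otherwise. Moreover, $Z_1/G^2=O(p^\gamma\log^3p)$.

Add variables with zero coefficients until $n=\lceil p\log^2p\rceil$. Then all data are at most $n^{4\gamma}$, and $\epsilon=1/\lceil n^\gamma\rceil$ satisfies $\epsilon Z_1<G^2/2$. A $(1+\epsilon)$-approximate solution therefore distinguishes the two cases. The construction takes $p\log^{O(1)}p$ time, and $(n/\epsilon)^{1-\delta}=O(p^{1+\gamma-\delta})$. This contradicts the direct-OR theorem. □

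Taking $\gamma$ large shows that, under SETH, neither $O(n^c/\epsilon^{1-\delta})$ nor $O(n^c+n^{1-\delta}/\epsilon)$ is attainable for any constants $c$ and $\delta>0$, even with additional factors polylogarithmic in $N$.

## 6. Conclusion

We have shown that the general symmetric quadratic knapsack problem can be approximated in time $n/\epsilon$, up to a factor polylogarithmic in $n$, $1/\epsilon$ and the largest input integer. Under SETH, no polynomial improvement is possible when $1/\epsilon=\lceil n^\gamma\rceil$ with $\gamma\ge3$. The exponent of the logarithm is large and we have not tried to reduce it, so the scheme based on Lemma 2 is the more practical one.

Two questions are not settled here. One is whether the dependence on $N$ can be removed from the near-linear bound. The other is the best running time for $\epsilon>n^{-3}$.
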